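# ON EXACT TAIL CONDITIONS FOR $L^p$ CONVERGENCE IN KERNEL MODE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Grund and Hall proved that the kernel mode estimator, with a compactly supported kernel and ties broken at random, converges in $L^p$ if and only if the population has finite $p$th moment. We show that for the normal kernel, and other positive kernels with regular tails, the exact condition is much weaker. The population must have a moment of some positive order, and $E\{|X_1|^pI(|X_1-X_2|\le1)\}$ must be finite. Thus $p/2$ moments suffice, and mean square convergence holds for Cauchy data. The same condition is exact for continuous, nonnegative, compactly supported kernels when ties are broken towards the sample median. These results hold in $d$ dimensions, for bounded densities that are continuous at a well-separated mode. The bandwidth may depend on the data, provided it lies between nonrandom sequences satisfying $h\to0$ and $nh^d/\log n\to\infty$. The last requirement cannot be relaxed to $nh^d=M\log n$. If the bandwidth is instead suitably tied to a robust measure of scale, a moment of any positive order gives convergence in every $L^p$. Under additional smoothness we obtain the first-order formula for mean $L^p$ error in each of these settings.

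*Key words and phrases.* Bandwidth, close pairs, convergence of moments, heavy tails, kernel density estimator, mode, ties.

## 1. Introduction

The kernel estimator $\hat m$ of a mode $m$ goes back to Parzen (1962). Its limit theory was developed by Eddy (1980) and by Romano (1988), who allowed data-dependent bandwidths and obtained consistency when $nh/\log n\to\infty$. Mokkadem and Pelletier (2003) and Yamasaki and Tanaka (2023) have treated the multivariate case, and Mokkadem, Pelletier and Worms (2006) large deviations. For minimax theory see Tsybakov (1990) and Arias-Castro, Qiao and Zheng (2022), and for a survey see Chacón (2020).

A limit law does not tell us whether the risk $E|\hat m-m|^p$ is finite. That question was taken up by Grund and Hall (1995, Theorem 2.2), whose answer is the sharpest of which we are aware. They considered univariate data, $p\ge1$, a compactly supported kernel, random breaking of ties, and a nonrandom bandwidth with $nh$ of order at least $(\log n)^{2+\eta}$. In that setting they showed that the risk tends to zero if and only if $E|X|^p<\infty$. They also stated, without proof, that their results carry over to the normal kernel.

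In the present paper we show that the necessity half of the theorem does not carry over, and we find the condition that replaces it:

$$
E|X|^\varepsilon<\infty\ \text{ for some }\varepsilon>0,\qquad\text{and}\qquad E\{|X_1|^pI(|X_1-X_2|\le1)\}<\infty. \tag{$C_p$}
$$

This is implied by $E|X|^{p/2}<\infty$. If the density decreases like $|x|^{-d-\alpha}$ in $\mathbb R^d$, it holds for $p<2\alpha+d$, whereas the $p$th moment exists only for $p<\alpha$.

Section 2 shows, under the standing conditions below, that $(C_p)$ is necessary for every kernel and every rule for ties. It is sufficient for positive kernels with regular tails. It is also sufficient for nonnegative, compactly supported kernels, once ties are broken towards the median. On the other hand, for some standard higher-order kernels no rule for ties can dispense with the $p$th moment, if the density is positive and the bandwidth nonrandom.

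Section 3 shows that a bandwidth tied to a robust scale removes the second half of $(C_p)$, for kernels of either sign. It also gives a formula for the risk when the density and kernel are smooth. Section 4 treats algebraic tails. There we find, for the normal kernel, the exact order of $P(|\hat m|>t)$ at each sample size $n\ge3$.

Several ideas come from earlier work. From Grund and Hall we take the use of widely separated observations to prove necessity, and the device of offsetting a polynomial moment bound by a superpolynomially small probability. Comparing the height of a remote cluster with that of the main body of data underlies Huber's (1984) analysis of breakdown for redescending $M$-estimators. The link between breakdown and tail behaviour is developed by He, Jurečková, Koenker and Portnoy (1990). A moment of arbitrarily small order is the familiar condition for sample quantiles to have moments [Bickel (1967)]. Bayramoglu (2026) discusses the location of the closest pair of observations, and its limiting density $f^2/\int f^2$, in connection with mode estimation.

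We now fix notation. Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. Put

$$
S(x)=S_h(x)=\sum_{i=1}^nK\{(x-X_i)/h\},\qquad \hat f_h=(nh^d)^{-1}S_h .
$$

The standing conditions are as follows.

**(K)** $K$ is continuous, $\int K=1$, and $|K(u)|\le C(1+|u|)^{-d-\nu}$ for some $\nu>0$.

**(F)** $f$ is bounded and continuous at $m$, and $\sup_{|x-m|>\eta}f(x)<f(m)$ for each $\eta>0$. If $K$ takes negative values, $f$ is also uniformly continuous.

**(H)** $h$ is a statistic with $a\le h\le b$. Here $a=a_n$ and $b=b_n$ are nonrandom, $0<a\le b\le1$, $b\to0$ and $na^d/\log n\to\infty$.

Uniform continuity is not among Grund and Hall's assumptions. We use it only to prevent the mean of a signed kernel estimator from overshooting $f(m)$ away from $m$.

Write $\kappa=\max K=K(z_0)$. Under (K) the maximisers of $S$ form a nonempty compact set, and $\hat m$ denotes any measurable, possibly randomised, choice from it. We call $\hat m$ *central* if it is a maximiser nearest to the coordinatewise sample median. The volume of the unit ball is $v_d$. The letters $C$ and $c$ denote positive constants which may change from line to line.

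## 2. Conditions for convergence of the mode estimator in $L^p$

We begin with convergence in probability. The next lemma is a variant of known results on consistency uniformly in bandwidth [Einmahl and Mason (2005)]. It is arranged so that any two observations are left free, and is proved in the Appendix.

**LEMMA 2.1.** *Assume* (K) *and* (F), *let $a,b$ be as in* (H), *and let $\eta>0$. There exist $c>0$ and, for all large $n$, events $B_{ij}$ $(i\ne j)$ with the following properties. Each $B_{ij}$ is the same symmetric function of the $n-2$ observations other than $X_i,X_j$, and*

$$P(B_{ij})\le\exp(-cna^d).$$

*If for some $h\in[a,b]$ a maximiser of $S_h$ lies further than $\eta$ from $m$, then every $B_{ij}$ occurs.*

Convergence in $L^p$ therefore turns on how far $\hat m$ can stray on very rare events. Suppose the observations are widely separated. With a compactly supported kernel they produce humps of equal height, and a random choice may pick the most remote one. This is Grund and Hall's example. With the normal kernel each hump is raised slightly by its neighbours, so a single very remote observation cannot win. A remote *pair* of neighbouring observations can win, whatever the kernel. Finally, if $K$ has negative lobes then neighbours may lower one another's humps, and a single remote observation can win outright.

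Two definitions capture these possibilities. Call $K$ *regular* if it is everywhere positive and, for some $\gamma\in(0,1)$,

$$
\limsup_{t\to\infty}\ \frac{\sup_{|u|\ge t}K(u)}{\inf_{|u|\le t^\gamma}K(u)}<1. \tag{2.1}
$$

The normal, Laplace, logistic and Student kernels are regular. Call $K$ *cancelling* if there are finitely many points $z_1,\dots,z_k$ such that

$$\sup_u\sum_{i=1}^kK(u-z_i)<\kappa .$$

A nonnegative kernel is never cancelling. A kernel that is negative for all large $|u|$ is cancelling, as one sees by taking two distant points. An example is the fourth-order kernel $\frac12(3-u^2)\phi(u)$, where $\phi$ is the standard normal density. The fourth-order kernel $\frac{15}{32}(1-u^2)(3-7u^2)I(|u|\le1)$ is cancelling too, since two copies at distance $0.9$ have sum at most $0.97\kappa$.

Our main result follows.

**THEOREM 2.1.** *Assume* (K), (F) *and* (H), *and let $p>0$.*

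(i) *If $(C_p)$ fails, then $E|\hat m-m|^p=\infty$ for every $n\ge2$, whatever the kernel and the rule for ties.*

(ii) *Suppose either that $K$ is regular, or that $K$ is compactly supported and not cancelling and $\hat m$ is central. Then*

$$E|\hat m-m|^p\to0\quad\text{if and only if }(C_p)\text{ holds.}$$

(iii) *For every kernel and rule for ties, $E|X|^p<\infty$ implies $E|\hat m-m|^p\to0$. The converse is true if $K$ is cancelling, $h$ is nonrandom and $f>0$ outside a bounded set.*

*Under the sufficient condition in* (ii) *or* (iii), *for each $\eta>0$ there is $c>0$ such that*

$$
E\{|\hat m-m|^pI(|\hat m-m|>\eta)\}=O\{\exp(-cna^d)\}. \tag{2.2}
$$

For central $\hat m$, nonrandom $h$ and positive $f$, the theorem gives the exact condition for every continuous, compactly supported kernel. For kernels of unbounded support that are neither regular nor cancelling, it only places the condition between $(C_p)$ and $E|X|^p<\infty$.

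When $|X_1-X_2|\le1$ we have $|X_1|^p\le|X_1|^{p/2}(1+|X_2|)^{p/2}$. Hence $E|X|^{p/2}<\infty$ implies $(C_p)$, and in case (ii) a finite mean ensures mean square convergence. No lower moment is enough in general. To see this, place mass proportional to $2^{-jp/2}$ on a ball of unit diameter at distance $2^j$ from the origin, for each $j\ge1$.

The bandwidth condition in the theorem is sharp in the following sense.

**THEOREM 2.2.** *Let $K\ge0$ satisfy* (K), *let $p,M>0$, and take $h^d=Mn^{-1}\log n$. There is a density satisfying* (F) *and $E|X|^{p/2}<\infty$ for which $\limsup E|\hat m-m|^p=\infty$, whatever the rule for ties.*

The rest of this section is given to the proofs. We need three more lemmas, the first of which is deterministic.

**LEMMA 2.2.** *Under* (K) *there are constants $A\ge1$ and $D,c_0>0$, depending only on $K$, with the following property. For any $h>0$, if a closed ball of radius $R\ge Ah$ contains at least $n/2$ observations, then at least $c_0n(h/R)^d$ observations lie within $DR$ of $\hat m$.*

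**PROOF.** Consider any closed ball, with centre $z$ and radius $R$, and let $N$ be the number of observations in it. Put

$$w(x)=\min\{1,(2-|x-z|/R)^+\},\qquad \psi(t)=\int\min(1,|u|/t)\,|K(u)|\,du .$$

Then $\psi(t)\downarrow0$ as $t\to\infty$, and $\int w(X_i+hu)K(u)\,du\ge w(X_i)-\psi(R/h)$. Summing over $i$ gives

$$
v_d(2R)^dS(\hat m)\ge\int wS\ge h^d\{N-n\psi(R/h)\}. \tag{2.3}
$$

Choose $A$ with $\psi(A)\le\frac14$. For the ball in the lemma, (2.3) yields $S(\hat m)\ge2\kappa c_0n(h/R)^d$, where $c_0=(2^{d+3}v_d\kappa)^{-1}$. By (K), observations further than $DR$ from $\hat m$ contribute at most $Cn\{h/(DR)\}^d$ to $S(\hat m)$. For large $D$ this is at most half the lower bound. Each remaining observation contributes at most $\kappa$. □

Define $\Gamma(s)=E\{(1+|X_1|)^pI(|X_1-X_2|\le s)\}$.

**LEMMA 2.3.** *If $\Gamma(s_0)<\infty$ for some $s_0>0$, then $\Gamma(s)\le Cs^{d+p}$ for all $s\ge1$.*

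**PROOF.** Partition $\mathbb R^d$ into congruent cubes of diameter $\min(s_0,1)$, with centres $x_k$ and probabilities $\pi_k$. Put $w_k=(1+|x_k|)^p$. Then $\sum w_k\pi_k^2\le C\Gamma(s_0)$. For $s\ge1$,

$$
\Gamma(s)\le C\sum_{|x_k-x_l|\le2s}w_k\pi_k\pi_l\le C\sum_{|x_k-x_l|\le2s}w_k(\pi_k^2+\pi_l^2).
$$

In this sum each index has $O(s^d)$ partners, and $w_k\le(1+2s)^pw_l$. □

Fix an integer $\ell\ge3$, and let $n\ge2\ell$. Let $Q-1$ be the $\ell$th largest of $|X_1|,\dots,|X_n|$. Let $Q_{ij}-1$ be the $(\ell-2)$th largest after $X_i$ and $X_j$ are deleted. Then $Q\le Q_{ij}$, and the ball $|x|\le Q-1$ contains at least $n-\ell+1>n/2$ observations. Also $P(Q_{ij}>1+t)\le\{nP(|X|>t)\}^{\ell-2}$. So if $E|X|^\varepsilon<\infty$, then

$$
E(Q^q)\le E(Q_{12}^q)=O(n^\ell)\qquad\text{for }0<q<(\ell-2)\varepsilon. \tag{2.4}
$$

**LEMMA 2.4.** *Let $K$ and $\hat m$ be as in Theorem* 2.1(ii). *There are constants $C_1\ge1$ and $\gamma\in(0,1]$, depending only on $K$, such that the following holds for $n\ge n_0(K,\ell)$, every sample and every $h\in[n^{-1},1]$. With $L=(C_1nQ)^{1/\gamma}$, either $|\hat m|\le L$ or two observations lie within $L$ of $\hat m$.*

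**PROOF.** Suppose first that $K$ is regular. Let the ratio in (2.1) be at most $\theta<1$ for $t\ge t_1$. Put

$$C_1=\max(2+|z_0|,t_1),\qquad t=(C_1Q/h)^{1/\gamma},\qquad \mu=\inf_{|u|\le t^\gamma}K(u)>0 .$$

Choose $j$ with $|X_j|\le Q$. At least $n-\ell$ other observations satisfy $|X_i|\le Q$, and for these $|z_0+(X_j-X_i)/h|\le t^\gamma$. Therefore

$$S(X_j+hz_0)\ge\kappa+(n-\ell)\mu .$$

If at most one observation were within $ht$ of $\hat m$, we would have $S(\hat m)\le\kappa+(n-1)\theta\mu$. This is impossible once $(n-1)\theta<n-\ell$. Since $ht\le L$, the lemma follows in this case.

Now suppose $K(u)=0$ for $|u|\ge R$, and $K$ is not cancelling. Link two observations if they are within $2Rh$ of each other. For each connected component $\mathcal C$, let $U_{\mathcal C}$ be the union of the open balls of radius $Rh$ about its members. These sets are disjoint, and $S$ vanishes outside them. On $U_{\mathcal C}$ only members of $\mathcal C$ contribute to $S$. As $K$ is not cancelling, $S$ reaches a value of at least $\kappa$ in every $U_{\mathcal C}$.

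Let $\hat m\in U_{\mathcal C}$. If $\mathcal C$ has two or more members, then two of them are within $3Rh$ of $\hat m$. Otherwise $\max S=\kappa$, and so every component carries a maximiser. The component of an observation with $|X_j|\le Q$ then provides a maximiser $x'$ with $|x'|\le Q+2nR$. The coordinatewise median has norm at most $d^{1/2}Q$, and $\hat m$ is at least as close to it as $x'$ is. Hence $|\hat m|\le|x'|+2d^{1/2}Q$, and we may take $\gamma=1$. □

**PROOF OF THEOREM 2.1.** By translation we may take $m=0$.

*Sufficiency in* (ii). Since $\eta$ is arbitrary, it is enough to prove (2.2). Choose $\ell$ with $(\ell-2)\varepsilon>2(d+p)/\gamma$, and put $L_{ij}=(C_1nQ_{ij})^{1/\gamma}\ge L$. For large $n$ we have $a\ge n^{-1}$, so Lemmas 2.1 and 2.4 give

$$
|\hat m|^pI(|\hat m|>\eta)\le L_{12}^pI(B_{12})+\sum_{i\ne j}(|X_i|+L_{ij})^pI(|X_i-X_j|\le2L_{ij})I(B_{ij}).
$$

The pair $(X_i,X_j)$ is independent of $(L_{ij},B_{ij})$. Conditioning on the other observations and applying Lemma 2.3, we obtain

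$$
E\{|\hat m|^pI(|\hat m|>\eta)\}\le Cn^2E\{L_{12}^{d+p}I(B_{12})\}\le Cn^2\{E(L_{12}^{2(d+p)})P(B_{12})\}^{1/2}.
$$

By (2.4) and Lemma 2.1 this is at most $n^C\exp(-cna^d)$. The power of $n$ is absorbed because $na^d/\log n\to\infty$.

*Sufficiency in* (iii). Lemma 2.2, with $R=AQ$, shows that some observation lies within $ADQ$ of $\hat m$. Hence

$$|\hat m|^pI(|\hat m|>\eta)\le\sum_{i\ne j}(|X_i|+ADQ_{ij})^pI(B_{ij}).$$

If $E|X|^p<\infty$, the right side has mean at most $Cn^2E\{Q_{12}^pI(B_{12})\}$. Now (2.2) follows as before, on taking $\ell=5$ and $\varepsilon=p$.

*Part* (i), *and necessity in* (ii). Fix $n\ge2$ and suppose $E|\hat m|^p<\infty$. Apply (2.3) to the ball with centre $X_1$ and radius $A_nh$, where $\psi(A_n)\le1/(2n)$. It shows that $S(\hat m)$ exceeds a positive constant depending only on $n$ and $K$. Since $K$ vanishes at infinity and $h\le1$, some observation lies within a nonrandom distance $C_n$ of $\hat m$. Therefore

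$$P(|X|>t+C_n)^n\le P(|\hat m|>t)=O(t^{-p}),$$

and $E|X|^\varepsilon<\infty$ for $\varepsilon<p/n$.

For the second half of $(C_p)$ we may assume that $X$ is unbounded. Choose $\delta\in(0,1)$ and $R\ge1+|z_0|$ so that

$$K(z_0+v)\ge\tfrac34\kappa\ \text{ for }|v|\le\delta,\qquad |K(u)|\le\kappa/(4n)\ \text{ for }|u|\ge R .$$

Let $\mathcal E$ be the event that $X_3,\dots,X_n$ have norms at most $T$ and mutual distances at least $2R$. For some $T$ it has positive probability. Suppose that $\mathcal E$ occurs, that $|X_1|\ge T+2R$ and that $|X_1-X_2|\le\delta a$. Then

$$S(X_1+hz_0)\ge\kappa+\tfrac34\kappa-\tfrac14\kappa=\tfrac32\kappa .$$

If $|x-X_1|>2R$, at most one observation is closer than $R$ to $x$, and so $S(x)\le\frac54\kappa$. Thus $|\hat m-X_1|\le2R$, whence

$$
E(1+2R+|\hat m|)^p\ge P(\mathcal E)\,E\{(1+|X_1|)^pI(|X_1|\ge T+2R,\ |X_1-X_2|\le\delta a)\}.
$$

So $\Gamma(\delta a)<\infty$, and $\Gamma(1)<\infty$ by Lemma 2.3.

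*Necessity in* (iii). Let $\sup_u\sum_{i\le k}K(u-z_i)=\kappa-5\delta$, where $\delta>0$, and take $n=1+jk$ with $j\ge1$. Place $j$ translates of the configuration $(hz_1,\dots,hz_k)$ outside a closed ball beyond which $f>0$. If the translates are far enough apart, the sum of the corresponding $n-1$ kernels nowhere exceeds $\kappa-4\delta$. Now $K$ is uniformly continuous. Hence there is an event of positive probability, determined by $X_2,\dots,X_n$, on which those observations lie in a fixed bounded set and

$$\sup_x\sum_{i\ge2}K\{(x-X_i)/h\}\le\kappa-3\delta .$$

On this event $S(X_1+hz_0)\ge\kappa-\delta$ whenever $|X_1|$ exceeds a suitable constant. If $|K(u)|\le\delta$ for $|u|\ge R$, then also $S(x)\le\kappa-2\delta$ for $|x-X_1|>R$. So $|\hat m-X_1|\le R$. By independence, $E|X|^p=\infty$ implies $E|\hat m|^p=\infty$ for every $n$ of this form. □

**PROOF OF THEOREM 2.2.** Choose $\delta>0$ with $K(z_0+v)\ge0.9\kappa$ for $|v|\le\delta$. Let $\Lambda$ be a large constant, and put

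$$\zeta=3/(2\Lambda),\qquad\theta=\zeta e^{-\Lambda},\qquad k=\lceil\zeta\log n\rceil .$$

Consider only $n=2^j$ with $j\ge j_0$. Let $U_n$ be a ball of radius $\delta h$ whose centre $x_n$ has norm $n^{1.8/p}$. Define

$$f(x)=\theta(1-|x|/R)^++\tfrac12\theta\sum_nI(x\in U_n),$$

with $R$ chosen to make $\int f=1$. For large $j_0$ this is possible and the terms have disjoint supports. Then (F) holds with $m=0$. Also $E|X|^{p/2}\le C+C\sum_nn^{-0.1}\log n<\infty$, the sum being over powers of 2.

Put $\pi_n=P(X\in U_n)$. Then $n\pi_n=c_1\theta\log n$, where $c_1=\frac12Mv_d\delta^d$. For large $n$, the probability that exactly $k$ observations fall in $U_n$ is at least

$$(n\pi_n/k)^ke^{-2n\pi_n}=n^{-3/2+\zeta\log c_1-2c_1\theta+o(1)}.$$

This exceeds $n^{-1.6}$ if $\Lambda$, and then $n$, is large.

Condition on which $k$ observations fall in $U_n$. The others are then independent, with density at most $2\theta$. Let $S'$ be their contribution to $S$, and put $K^*(u)=\kappa^{-1}\sup_{v\in[0,1]^d}K(u+v)$. For $z\in h\mathbb Z^d$ let $W_z=\sum K^*\{(z-X_i)/h\}$, summed over those other observations. Then $\sup S'\le\kappa\sup_zW_z$. The means $\mu_z=EW_z$ satisfy $\sum_z\mu_z\le Cn$ and $\mu_z\le c_2\theta\log n$, where $c_2=2M\int K^*$.

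A sum of independent $[0,1]$-valued variables, with mean $\mu$, is at least $s$ with probability at most $(e\mu/s)^s$. Taking $s=0.8k$, we get

$$
P(\sup S'>0.8k\kappa)\le Cn(4c_2e^{-\Lambda})^{s-1}=n^{-0.2+0.8\zeta\log(4c_2)+o(1)},
$$

which tends to zero if $\Lambda$ is large. Outside this event, and for large $n$, we have $S(x)\le0.85k\kappa$ whenever $|x-x_n|>1$. But $S(x_n+hz_0)\ge0.9k\kappa$. Hence $P(|\hat m-x_n|\le1)\ge\frac12n^{-1.6}$, and $E|\hat m|^p\ge cn^{0.2}$. □

## 3. Empirical bandwidths and mean $L^p$ error

A close pair can carry $\hat m$ away because, under (H), the bandwidth stays bounded when the whole sample is widely dispersed. This suggests letting the bandwidth grow on such samples. Let $s_n$ be the radius of the smallest closed ball that contains more than half of the observations.

**THEOREM 3.1.** *Assume* (K) *and* (F), *let $a,b$ be as in* (H), *and let $h$ be any statistic with*

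$$a\,s_n\le h\le b(1+s_n). \tag{3.1}$$

*If $E|X|^\varepsilon<\infty$ for some $\varepsilon>0$, then* (2.2) *holds and $E|\hat m-m|^p\to0$, for every $p>0$ and every rule for ties. Conversely, if $K$ is the standard normal density and $E|\hat m-m|^p<\infty$ for some $p>0$ and $n\ge2$, then $E|X|^\varepsilon<\infty$ for some $\varepsilon>0$.*

The first assertion includes cancelling kernels. The adjustment it asks for is slight. Given a nonrandom $h_0\to0$, and $a=o(h_0)$ with $na^d/\log n\to\infty$, the bandwidth

$$h=\max(h_0,\ a\,s_n) \tag{3.2}$$

satisfies (3.1) with $b=h_0$ for large $n$. The proof below shows that it equals $h_0$ except with probability $O(e^{-cn})$.

We turn to the size of the risk. Let $r\ge2$ be an integer, and introduce a smoothness condition.

**(S)** $K$ has two continuous derivatives, and $K$ and these derivatives are $O\{(1+|u|)^{-d-r-2}\}$. The moments of $K$ of degrees $1,\dots,r-1$ vanish. Near $m$ the density has $r+1$ continuous derivatives, and its Hessian $H$ at $m$ is nonsingular.

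Let $N$ be a centred normal vector with covariance $f(m)\int\nabla K\,\nabla K^T$, and put

$$\beta(x)=\frac{(-1)^r}{r!}\int K(u)\,(u\cdot\nabla)^r\nabla f(x)\,du .$$

**THEOREM 3.2.** *Assume* (S), *together with the conditions under which Theorem* 2.1(ii), 2.1(iii) *or* 3.1 *gives* (2.2). *Let $h_0$ be nonrandom, with $h_0\to0$ and $nh_0^{d+4}\to\infty$. Put $\sigma=(nh_0^{d+2})^{-1/2}$ and $\tau=\sigma+h_0^r$. Suppose that $h/h_0\to1$ in probability and $P(h/h_0\notin[\frac12,2])=o(\tau^p)$. Then*

$$
E|\hat m-m|^p=E\bigl|H^{-1}\{\sigma N+h_0^r\beta(m)\}\bigr|^p+o(\tau^p). \tag{3.3}
$$

The leading term is of exact order $\tau^p$ if $\beta(m)\ne0$ or $h_0^r=O(\sigma)$. The normal approximation behind (3.3) is classical, and the content of the theorem is convergence of moments. For $d=1$ it corresponds to formula (2.6) of Grund and Hall, who assumed $E|X|^p<\infty$, a compactly supported kernel, and a nonrandom bandwidth with $nh^7$ bounded away from zero. We do not pursue their second-order terms, nor do we check the conditions on $h$ for their bootstrap selector. Theorem 3.2 is proved in the Appendix.

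**PROOF OF THEOREM 3.1.** Take $m=0$. Choose $C_2$ with $P(|X|\le C_2)\ge\frac34$. Hoeffding's inequality gives $P(s_n>C_2)\le e^{-cn}$. Since $f$ is bounded, we may choose $c_3\in(0,1)$ so that every ball of radius $2c_3$ has probability at most $\frac14$. If $s_n<c_3$, some observation has at least $\lfloor n/2\rfloor$ others within distance $2c_3$. This has probability $O(ne^{-cn})$. Outside these two events, $c_3a\le h\le(1+C_2)b$. Applying Lemma 2.1 to this range of bandwidths, we get

$$P(|\hat m|>\eta)=O\{\exp(-cna^d)\}. \tag{3.4}$$

Now choose $\ell$ with $(\ell-2)\varepsilon>2p$. For large $n$, the radius $R=h/a$ is at least $\max(s_n,Ah)$. By Lemma 2.2, at least $c_0na^d\ge\ell$ observations lie within $Dh/a$ of $\hat m$. One of them has norm at most $Q$. Since $1+s_n\le Q$ and $a\ge n^{-1}$, it follows that $|\hat m|\le(1+Dn)Q$. So $E|\hat m|^{2p}=O(n^C)$ by (2.4). Together with (3.4) and the Cauchy–Schwarz inequality, this gives (2.2).

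For the normal kernel, the equation $\nabla S(\hat m)=0$ expresses $\hat m$ as a convex combination of the observations. Hence $P(e\cdot X>t)^n\le P(|\hat m|>t)$ for each unit vector $e$. If $E|\hat m|^p<\infty$, then letting $e$ run through the signed coordinate vectors gives $P(|X|>t)=O(t^{-p/n})$. □

## 4. Populations with algebraic tails

Write $\asymp$ when the ratio of two quantities is bounded away from zero and infinity. Suppose that (F) holds and that, for some $\alpha>0$,

$$f(x)\asymp|x|^{-d-\alpha}\quad\text{as }|x|\to\infty. \tag{4.1}$$

Then $(C_p)$ is equivalent to $\int|x|^pf(x)^2\,dx<\infty$. Theorems 2.1 and 3.1 give the following exact ranges for convergence in $L^p$.

| Kernel and rule for ties | Bandwidth | Range of $p$ |
|---|---|---|
| Cancelling, any rule | Nonrandom, satisfying (H) | $p<\alpha$ |
| Regular, any rule | Satisfying (H) | $p<2\alpha+d$ |
| Nonnegative with compact support, central | Satisfying (H) | $p<2\alpha+d$ |
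| Any satisfying (K), any rule | Satisfying (3.1) | All $p$ |

For the normal kernel we can also say how large the sample must be before the exponent $2\alpha+d$ takes effect.

**THEOREM 4.1.** *Let $K$ be the standard normal density, assume* (4.1), *and fix $h>0$ and $n\ge3$. Then as $t\to\infty$,*

$$
P(|\hat m|>t)\asymp
\begin{cases}
t^{-(n-1)\alpha},&(n-3)\alpha<d,\\
t^{-2\alpha-d}\log t,&(n-3)\alpha=d,\\
t^{-2\alpha-d},&(n-3)\alpha>d.
\end{cases}
$$

*In particular, $E|\hat m|^p<\infty$ if and only if $p<\min\{(n-1)\alpha,\ 2\alpha+d\}$.*

As an illustration take standard Cauchy data, the normal kernel and $h=n^{-1/7}$. The mean squared error is infinite for $n=3$ and finite for every $n\ge4$. By Theorem 3.2,

$$E(\hat m-m)^2\sim\tfrac1{16}\pi^{1/2}n^{-4/7},$$

although the population has no mean. The third absolute moment of $\hat m$ is infinite for every $n$. If $\phi(u)$ is replaced by $\frac12(3-u^2)\phi(u)$, even convergence in $L^1$ fails. With the bandwidth (3.2), where $h_0=n^{-1/7}$ and $a=n^{-1/2}$, both kernels give convergence in every $L^p$.

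**PROOF OF THEOREM 4.1.** By rescaling take $h=1$. Constants may now depend on $n$. Let $G$ be the least distance between two observations, and put $\lambda=(2\log n)^{1/2}$. Then $S(\hat m)\ge\kappa(1+e^{-G^2/2})$, while $(n-1)e^{-(G+\lambda)^2/2}<e^{-G^2/2}$. Consequently,

$$\text{two observations lie within }G+\lambda\text{ of }\hat m. \tag{4.2}$$

For the upper bound, classify samples by the least $g\in\{1,2,4,\dots\}$ with $g\ge G$. Put $A'=1+\lambda$, so that $G+\lambda\le A'g$. If $g>1$, then $G>g/2$, and at most one observation has norm $g/4$ or less. Hence the event $A'g>t/4$ has probability $O(t^{-(n-1)\alpha})$.

Consider a given $g\le t/(4A')$, and suppose $|\hat m|>t$. By (4.2), two observations have norms above $3t/4$ and are within $2A'g$ of each other. If $g>1$, then in addition $n-3$ of the others have norms above $g/4$. By (4.1) the probability of this is at most

$$Ct^{-2\alpha-d}g^{d-(n-3)\alpha}. \tag{4.3}$$

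Summing over $g$ gives the upper bound in each of the three cases.

For the lower bound, let $g$ be a power of 2 with $g_0\le g\le t/(20n)$, where $g_0\ge\lambda$ is a large constant. Consider the event

$$
\begin{gathered}
2t\le|X_1|\le3t,\qquad g/2<|X_1-X_2|\le g,\qquad|X_3|\le g,\\
10ig\le|X_i|\le(10i+1)g\quad(4\le i\le n).
\end{gathered}
$$

These events are disjoint for different $g$, and each has probability at least a constant multiple of (4.3). On each of them $G+\lambda\le2g$, and $(X_1,X_2)$ is the only pair within distance $4g$. So (4.2) gives $|\hat m|\ge2t-2g>t$. Summing over $g$ completes the proof. □

## APPENDIX

**PROOF OF LEMMA 2.1.** Put $f_h(x)=\int K(u)f(x-hu)\,du$, and define $\Delta>0$ by $5\Delta=f(m)-\sup_{|x-m|>\eta/2}f(x)$. As $h\to0$ we have $f_h(m)\to f(m)$. If $K\ge0$ and $|x-m|>\eta$, then

$$f_h(x)\le f(m)-5\Delta+(\sup f)\int_{|u|>\eta/(2h)}K(u)\,du .$$

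If $K$ takes negative values, then $f_h\to f$ uniformly. In either case, for large $n$,

$$f_h(m)-f_h(x)\ge4\Delta\qquad\text{whenever }h\le b\text{ and }|x-m|>\eta .$$

Put $n'=n-2$, and let $S'_h$ be the sum $S_h$ with terms $i$ and $j$ omitted. Define

$$B_{ij}=\Bigl\{\sup_{a\le h\le b}\ \sup_x\bigl|(n'h^d)^{-1}S_h'(x)-f_h(x)\bigr|>\Delta\Bigr\}.$$

Outside $B_{ij}$ we have $S'_h(m)-S'_h(x)\ge2\Delta n'a^d$ for $|x-m|>\eta$. For large $n$ this exceeds $4\sup|K|$, so $S_h(m)>S_h(x)$. It remains to bound $P(B_{ij})$.

For $\delta\in(0,1)$ let

$$\omega(u)=\sup\bigl\{|\rho^{-d}K\{(u+v)/\rho\}-K(u)|:\ |v|\le\delta,\ 1\le\rho\le1+\delta\bigr\}.$$

Then $\omega(u)\le C(1+|u|)^{-d-\nu}$ uniformly in $\delta$. By dominated convergence we may fix $\delta$ so that $(\sup f)\int\omega\le\Delta/4$.

Form the grid of points $(x,h)$ with $h=a(1+\delta)^k\le b$, $k\ge0$, and $x\in\delta hd^{-1/2}\mathbb Z^d$. For each $x'$ and each $h'\in[a,b]$ there is a grid point such that, for all $y$,

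$$\bigl|h'^{-d}K\{(x'-y)/h'\}-h^{-d}K\{(x-y)/h\}\bigr|\le h^{-d}\omega\{(x-y)/h\}.$$

So $B_{ij}$ implies that at some grid point, and for $J=K$ or $J=\omega$,

$$\Bigl|\sum_{l\ne i,j}(Y_l-EY_l)\Bigr|>t,\qquad\text{where }Y_l=J\{(x-X_l)/h\},\quad t=\tfrac14\Delta n'h^d. \tag{A.1}$$

Put $\mu=n'E|Y_l|$ and $V=2\sup|J|$. The summands in (A.1) are bounded by $V$, their total variance is at most $V\mu$, and $\mu\le Ct$. Bennett's inequality bounds the probability of (A.1) by $2\exp\{-(\mu/V)\chi(t/\mu)\}$, where $\chi(u)=(1+u)\log(1+u)-u\ge\frac12u\log(1+u)$. For large $n$ we have $t\ge\max(1,2V)$, and the probability is at most

$$2(1+t/\mu)^{-t/(2V)}\le2(\mu/t)(1+C^{-1})^{1-t/(2V)}\le C\mu\exp(-cna^d).$$

For each $h$ in the grid, $\sum_x|J\{(x-y)/h\}|$ is bounded uniformly in $y$ and $h$. The values of $\mu$ therefore sum over $x$ to at most $Cn$. There are $O(\log n)$ values of $h$. Hence $P(B_{ij})\le Cn(\log n)\exp(-cna^d)$, and the lemma follows on reducing $c$. □

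**PROOF OF THEOREM 3.2.** Take $m=0$. Choose $\eta$ so small that $f$ has $r+1$ continuous derivatives on $|x|<4\eta$, and $|\nabla f(x)|\ge c|x|$ on $|x|\le\eta$.

We first treat the bias. Using a smooth cutoff, write $f=\varphi_1+\varphi_2$, where $\varphi_1$ is compactly supported with $r+1$ continuous derivatives, and $\varphi_2$ is integrable and vanishes on $|x|\le2\eta$. Let $g$ be a nonrandom bandwidth and let $|x|\le\eta$. By the decay of $\nabla K$, the contribution of $\varphi_2$ to $E\nabla\hat f_g(x)$ is $O(g^{r+1})$. That of $\varphi_1$ is $\int K(u)\nabla\varphi_1(x-gu)\,du$. Taylor expansion and dominated convergence now give, uniformly in $|x|\le\eta$,

$$E\nabla\hat f_g(x)=\nabla f(x)+g^r\{\beta(x)+o(1)\}\qquad\text{as }g\to0. \tag{A.2}$$

For $y\in\mathbb R^d$ and $\rho\in[\frac12,2]$ define

$$
T(y,\rho)=\sigma^{-1}\{\nabla\hat f_{\rho h_0}(h_0y)-E\nabla\hat f_{\rho h_0}(h_0y)\}=(nh_0^d)^{-1/2}\sum_{i=1}^n(\xi_i-E\xi_i),
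$$

where $\xi_i=\rho^{-d-1}\nabla K\{(y-X_i/h_0)/\rho\}$. By (S), $\xi_i$ and its first derivatives in $(y,\rho)$ are bounded by $C(1+|y-X_i/h_0|)^{-d-1}$. Since $f$ is bounded, their absolute moments of each order $q\ge2$ are $O(h_0^d)$.

Rosenthal's inequality states that, for independent centred variables $Y_i$ and $q\ge2$,

$$E\Bigl|\sum Y_i\Bigr|^q\le C_q\Bigl\{\Bigl(\sum EY_i^2\Bigr)^{q/2}+\sum E|Y_i|^q\Bigr\}.$$

As $nh_0^d\to\infty$, it shows that the $q$th moments of $T$ and its first derivatives are bounded uniformly in $n,y,\rho$.

Let $W$ be the product of a unit cube with $[\frac12,2]$, and let $\|\cdot\|_W$ be the supremum norm plus the Hölder seminorm of exponent $\frac12$ on $W$. For $q\ge2(d+1)$, Morrey's inequality bounds $\|T\|_W$ by a constant times the sum of the $L^q(W)$ norms of $T$ and its first derivatives. Therefore

$$\sup_n\sup_WE\|T\|_W^q<\infty\qquad\text{for every }q>0. \tag{A.3}$$

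Put $\hat\rho=h/h_0$, and let $\mathcal G$ be the event that $|\hat m|\le\eta$ and $\hat\rho\in[\frac12,2]$. Since $\tau\ge n^{-1/2}$ for large $n$, (2.2) and the assumption on $h$ give

$$P(\mathcal G)\to1,\qquad E\{|\hat m|^pI(\mathcal G^c)\}=o(\tau^p). \tag{A.4}$$

On $\mathcal G$, by (A.2), the equation $\nabla\hat f_h(\hat m)=0$ reads

$$0=\nabla f(\hat m)+h^r\{\beta(\hat m)+o(1)\}+\sigma T(\hat m/h_0,\hat\rho). \tag{A.5}$$

Let $Z=\tau^{-1}|\hat m|I(\mathcal G)$. By (A.5), $Z\le C\{1+|T(\hat m/h_0,\hat\rho)|\}$ on $\mathcal G$. Also $\tau/h_0\to0$, because $r\ge2$ and $nh_0^{d+4}\to\infty$. We now use the standard peeling argument of $M$-estimation. For all large $n$ and $s$, (A.3) gives

$$P(s<Z\le2s)\le P\Bigl\{\sup_{|y|\le2s}\ \sup_{1/2\le\rho\le2}|T(y,\rho)|\ge cs\Bigr\}\le C_qs^{d-q}.$$

Summing over dyadic $s$, with $q$ large, shows that every moment of $Z$ is bounded in $n$.

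In particular $\hat m/h_0\to0$ in probability. The Hölder bound in (A.3) then yields $T(\hat m/h_0,\hat\rho)-T(0,1)\to0$ in probability on $\mathcal G$, and (A.5) becomes

$$H\hat m=-\sigma T(0,1)-h_0^r\beta(0)+o_P(\tau).$$

The summands of $T(0,1)$ tend uniformly to zero, and its covariance converges to that of $N$. By Lindeberg's theorem, $T(0,1)\to N$ in distribution.

Along any subsequence on which $\sigma/\tau\to\theta\in[0,1]$, the vector $\tau^{-1}\hat mI(\mathcal G)$ thus converges in distribution to $-H^{-1}\{\theta N+(1-\theta)\beta(0)\}$. Its $p$th absolute moment converges as well, since all moments of $Z$ are bounded. The leading term in (3.3), divided by $\tau^p$, has the same limit. Together with (A.4), this proves (3.3). □
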